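\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Sharp comparison bounds for scalar Lipschitz BSDEs
with random default times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng and Xu proved a comparison theorem for scalar BSDEs with random
default times under a one-sided condition on the generator. We
determine how much of it remains without that condition. Consider two
equations on $[0,T]$ with a common generator that is independent of $y$
and $C$-Lipschitz in the martingale integrands for their Euclidean
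norm. Prescribe any law, with mean $m$ and variance $\sigma^2$, for the
difference of the terminal values. We show that the infimum of the
difference of the initial values, over all default models and all such
generators, is $m-\sigma\sqrt{e^{C^2T}-1}$. For the worst law, the
number of default times needed to come within $\eps\sigma$ of this value
is of order $\log(1/\eps)$. We also find the corresponding infimum for
ordered data under the one-sided condition. It is positive exactly when
the terminal values agree with probability less than $e^{-C^2T}$. The
main step is a construction of conditionally independent defaults whose
pricing kernel approximates any law with mean one and second moment at
most $e^{C^2T}$. For bounded differences of data we give a bound that is
attained for one default time, and for any number of them if contagion
is allowed.

\medskip
\noindent\textit{Keywords:} Backward stochastic differential equation,
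Random default time, Comparison theorem, Martingale embedding,
Good-deal bound
\end{abstract}

\section{Introduction}\label{sec:intro}

A pricing rule for defaultable claims is expected to charge more for a
claim that pays more. In a Brownian market this monotonicity follows
from the Lipschitz continuity of the pricing equation. In the presence
of default risk it does not, because the pricing kernel can change sign
when a default occurs.

In the reduced-form description of such a market, the noise consists of
a Brownian motion $B$ and of the compensated default indicators
$M^1,\dots,M^k$ of $k$ names. Peng and Xu \cite{PX} studied the backward
stochastic differential equation (BSDE)
\begin{equation}\label{eq:bsde}
Y_t=\xi+\int_t^T g(s,Y_s,Z_s,\zeta_s)\,ds-\int_t^T Z_s\,dB_s
-\int_t^T\zeta_s\,dM_s .
\end{equation}
They proved existence and uniqueness under a Lipschitz condition in
which each $\zeta^i$ is weighted by the square root of the corresponding
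intensity. Their estimates involve the Lipschitz constant $C$ and the
horizon $T$, but neither the intensities nor the number of names. For
the comparison theorem and its strict form they added a lower bound on
the slopes of $g$ in $\zeta$, their condition (c). They showed by an
example that strict comparison can fail without it.

For Brownian equations no such condition is needed (see \cite{EPQ}).
Barles, Buckdahn and Pardoux \cite{BBP} observed that comparison can
fail with jumps, and one-sided conditions restoring it were given by
Royer \cite{Ro} and Quenez and Sulem \cite{QS}. For one default time,
Dumitrescu, Quenez and Sulem \cite{DQS} proved comparison under a weaker
form of (c) and exhibited a nonnegative claim with a negative price.
Recent comparison theorems cover several defaults \cite{GW} and general
semimartingale drivers \cite{PRS}. These results give sufficient
conditions and individual counterexamples. To our knowledge, the size of
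the possible failure has not been determined, and neither has the best
quantitative form of strict comparison.

In this paper we study both questions at the level of generality of
\cite{PX}, that is, uniformly in the default model. Let $Y$ and $\bar Y$
solve \eqref{eq:bsde} with terminal values $\xi$ and $\bar\xi$ and a
common generator. Assume that the generator is independent of $y$ and
$C$-Lipschitz in $(z,\zeta)$ for the weighted Euclidean norm. If
$\xi-\bar\xi$ has mean $m$ and variance $\sigma^2$, then linearization
and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:HJ}
Y_0-\bar Y_0\ \ge\ m-\sigma\sqrt{e^{C^2T}-1}.
\end{equation}
This elementary inequality is a form of the bound of Hansen and
Jagannathan \cite{HJ}. Its proof replaces a constraint that holds at
every instant and on every path by a single moment bound, so one would
expect it to be wasteful for most laws of $\xi-\bar\xi$.

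Our main result is that \eqref{eq:HJ} is optimal \emph{for every law}.
With $k$ conditionally independent names one can come within a constant
times $\sigma e^{-k/72}$ of equality, uniformly in the law. For an
explicit Bernoulli law one cannot come closer than a constant times
$e^{-14k}$. The constants depend only on $C^2T$, and we do not determine
the best exponent. As a consequence we characterize, for this class of
generators, the laws for which comparison holds without (c), both at
time zero and at all times.

Under (c), for ordered data and with dependence on $y$ allowed, we find
the best lower bound for $Y_0-\bar Y_0$ in terms of the law of
$\xi-\bar\xi$. It is positive if and only if
$P(\xi=\bar\xi)<e^{-C^2T}$, whereas Brownian equations only need
$P(\xi=\bar\xi)<1$. Finally, we bound the failure of comparison for
bounded differences of data and fixed $k$. For one name, a common
generator independent of $y$ and $0\le\xi-\bar\xi\le1$, the least
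possible value of $Y_0-\bar Y_0$ is $1-e^{C^2T/4}$.

The examples come from an embedding theorem. Every law with mean one and
second moment at most $e^{C^2T}$ is close to the terminal law of the
pricing kernel of a linear equation \eqref{eq:bsde}. For a law with two
atoms we use a martingale that jumps between the roots of a moving
quadratic. It is a multiplicative analogue of the parabolic martingale
$\pm\sqrt t$ in \'Emery \cite{Em}. Reaching a general law by binary
splittings is an idea of Dubins \cite{Du}. Here every branch must take
the same time, and we arrange this by an intermediate value argument.
The intensities in \cite{PX} cannot react to earlier defaults, so we
produce the required jumps from pools of names with small intensities.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} begins
with an example and then proves the embedding theorem and the comparison
bounds. Section \ref{sec:app} applies them to the upper price and to the
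zero-sum game considered in \cite{PX}. Two standard facts are proved in
the Appendix.

\section{Notations and assumptions}\label{sec:pre}

Fix $T>0$, $C>0$ and $L\ge0$, and put
\[
a=C^2T,\qquad \rho=\sqrt{e^a-1},\qquad \eps_k=9\,e^{4a-k/72}.
\]
We write $\|\cdot\|_2$ for the norm of $L^2(P)$.

A \emph{model with $k$ names} consists of a Brownian motion $B$ of some
dimension $d\ge1$ and of positive, almost surely distinct random times
$\tau_1,\dots,\tau_k$. Let $H^i_t=1_{\{\tau_i\le t\}}$. Let $\mathbb F$
and $\mathbb G=(\G_t)$ be the usual augmentations of the filtrations of
$B$ and of $(B,H)$. As in \cite{PX}, we assume:

\medskip
\noindent{\bf (A)} There are $\mathbb F$-predictable processes
$\gamma^i\ge0$ such that, with $\lambda^i_t=1_{\{t\le\tau_i\}}\gamma^i_t$,
each $M^i_t=H^i_t-\int_0^t\lambda^i_s\,ds$ is a $\mathbb G$-martingale.

\smallskip
\noindent{\bf (H)} $B$ is a $\mathbb G$-Brownian motion.

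\medskip
If the $\gamma^i$ are only required to be $\mathbb G$-predictable, we
speak of a \emph{model with contagion}. Such models appear only where
they are explicitly mentioned.

A \emph{Cox model} is obtained from bounded $\mathbb F$-predictable
intensities, extended by $1$ after the horizon, by setting
$\tau_i=\inf\{t:\int_0^t\gamma^i_s\,ds\ge E_i\}$. Here the $E_i$ are
independent standard exponential variables, independent of $B$. Cox
models satisfy (A) and (H); see \cite{BR}.

For $\zeta\in\R^k$ put $\|\zeta\|_t^2=\sum_i\lambda^i_t|\zeta^i|^2$.
Generators are real valued and predictable in $(\omega,t)$. We use the
following conditions.
\begin{itemize}
\item[(a)] $E\int_0^T|g(t,0,0,0)|^2dt<\infty$.
\item[(b)] For all values of the arguments,
\[
|g(t,y,z,\zeta)-g(t,y',z',\zeta')|
\le L|y-y'|+C\big(|z-z'|^2+\|\zeta-\zeta'\|_t^2\big)^{1/2}.
\]
\item[(c)] Whenever $\lambda^i_t>0$, the function
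$\zeta^i\mapsto g(t,y,z,\zeta)+\lambda^i_t\zeta^i$ is strictly
increasing.
\end{itemize}
These are the conditions of \cite{PX}, except that (b) is written there
with a sum of three norms and one constant. The two forms describe the
same class of generators. Our extremal generators do not depend on $z$,
so their constant in $\zeta$ is the same in both forms.

Under (a) and (b), for $\xi\in L^2(\G_T)$, equation \eqref{eq:bsde} has
a unique solution with
$E[\sup_t|Y_t|^2+\int_0^T(|Z_t|^2+\|\zeta_t\|_t^2)dt]<\infty$
\cite[Theorem 3.1]{PX}. We compare it with the solution of
\[
\bar Y_t=\bar\xi+\int_t^T\bar g_s\,ds-\int_t^T\bar Z_s\,dB_s
-\int_t^T\bar\zeta_s\,dM_s,
\]
where $\bar\xi$ and $\bar g$ are square integrable. Write
\[
\eta=\xi-\bar\xi,\qquad
\hat g_t=g(t,\bar Y_t,\bar Z_t,\bar\zeta_t)-\bar g_t .
\]
Thus $\hat g=0$ means that both equations have generator $g$. Theorem
3.2 of \cite{PX} states that, under (a)--(c), $\eta\ge0$ and
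$\hat g\ge0$ imply $Y\ge\bar Y$, with $Y_0=\bar Y_0$ only if $\eta$ and
$\hat g$ vanish.

A \emph{kernel} is a solution of
\begin{equation}\label{eq:kernel}
dQ_t=Q_{t-}(\beta_t\,dB_t+w_t\,dM_t),\qquad Q_0=1,
\end{equation}
where $\beta,w$ are predictable and $|\beta_t|^2+\|w_t\|_t^2\le C^2$. It
is a \emph{jump kernel} if $\beta=0$ and $w$ is bounded. It is
\emph{positive} if $w^i>-1$ for all $i$. The next lemma is the usual
linearization, with attention to the constant. It is proved in the
Appendix.

\begin{lemma}\label{lem:lin}
{\rm(i)} Every kernel is a square integrable martingale, and
$e^{-C^2t}Q_t^2$ is a supermartingale.

{\rm(ii)} Under {\rm(a)} and {\rm(b)} there are a kernel $Q$ and a
predictable process $r$ with $|r|\le L$ such that, with
$R_t=\exp\int_0^tr_s\,ds$,
\begin{equation}\label{eq:rep}
Y_0-\bar Y_0=E\Big[R_TQ_T\eta+\int_0^TR_tQ_t\hat g_t\,dt\Big].
\end{equation}
Under {\rm(c)} one can take $Q\ge0$. The same formula holds
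conditionally on $\G_t$, with $Q$ and $R$ restarted from $1$ at time
$t$.

{\rm(iii)} Conversely, let $Q$ be a kernel, let $|r|\le L$ be
predictable, and let $\eta$ and the predictable process $\hat g$ be
square integrable. Then \eqref{eq:rep} holds for $\xi=\eta$,
$\bar\xi=0$, $\bar g=0$ and
\[
g(t,y,z,\zeta)=\hat g_t+r_ty+\beta_t\cdot z
+\sum_iw^i_t\lambda^i_t\zeta^i .
\]
This generator satisfies {\rm(a)} and {\rm(b)}, and also {\rm(c)} if the
kernel is positive.

These statements also hold for square integrable solutions in models
with contagion.
\end{lemma}

\section{Comparison bounds for BSDEs with random default times}
\label{sec:main}

\subsection{An example}\label{sec:example}

Take one name with constant intensity $\gamma=C^2/4$, and let
$g(t,\zeta)=-2\lambda_t\zeta$. Then (b) holds, because
$2\gamma=C\sqrt\gamma$, and (c) fails. The solution with terminal value
$H_T$ is
\[
Y_t=1-(1-H_t)e^{\gamma(T-t)},\qquad\text{so that}\qquad
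Y_0=1-e^{a/4}<0 .
\]
This is the example of \cite[Remark 2.18]{DQS} with a particular choice
of parameters. We shall see that it is extremal for one name.

The kernel of this equation grows like $e^{C^2t/2}$ until the default,
changes sign there, and is constant afterwards. If further defaults were
available at the same rate, it could keep jumping between the two curves
$\pm e^{C^2t/2}$. Its terminal law would then have two atoms and second
moment $e^a$, the largest allowed by Lemma \ref{lem:lin}. We now find
such a pair of curves for every law with two nonzero atoms and mean one.

\subsection{Kernels with a prescribed law}\label{sec:embed}

The time change $t\mapsto C^2t$, with $B$ and the intensities rescaled
accordingly, reduces statements about kernels to the case $C=1$, $T=a$.
We use this normalization throughout the subsection.

\begin{lemma}\label{lem:two}
Let $\pi$ be a law on two nonzero points, with mean $1$ and second
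moment $e^b$, where $0<b\le a$. Let $n\ge1$. There are a Cox model on
$[0,b]$ with $4n$ names and deterministic intensities, a jump kernel
$Q$, and a $\G_b$-measurable variable $X$ of law $\pi$, such that
\[
\|Q_b-X\|_2\le3e^{3a}e^{-n/6}.
\]
If both atoms are positive, the kernel is positive.
\end{lemma}

\begin{proof}
\emph{Step 1: the two curves.} Let $\alpha_-<1<\alpha_+$ be the atoms,
and put $A=\alpha_-+\alpha_+$ and $D=\alpha_-\alpha_+\ne0$. Integrating
$(x-\alpha_-)(x-\alpha_+)$ against $\pi$ gives $e^b=A-D$. Consider the
equation
\begin{equation}\label{eq:quad}
e^{b-t}x^2-Ax+D=0 .
\end{equation}
At $x=1$ the left side vanishes for $t=0$ and is negative for $t>0$. So
for $0<t\le b$ there are two nonzero roots $x_-(t)<1<x_+(t)$, and
$x_\pm(b)=\alpha_\pm$. Differentiation gives
\begin{equation}\label{eq:ode}
\dot x_\pm=\nu_\pm\,(x_\pm-x_\mp),\qquad\text{where}\quad
\nu_\pm=\frac{x_\pm^2}{(x_+-x_-)^2}.
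\end{equation}
In particular $x_+$ increases and $x_-$ decreases, so both take values
in $[\alpha_-,\alpha_+]$. Since \eqref{eq:quad} has a real root at
$t=0$, we have $4De^b\le A^2$. Hence
\[
\frac{(x_++x_-)^2}{(x_+-x_-)^2}=\frac{A^2}{A^2-4De^{b-t}}
\le\frac1{1-e^{-t}}\le1+\frac1t .
\]
The left side equals $2(\nu_++\nu_-)-1$. We obtain a bound that does not
depend on $\pi$:
\begin{equation}\label{eq:rate}
\nu_\pm(t)\le1+\frac1{2t}.
\end{equation}

\emph{Step 2: the model.} Put $t_0=be^{-n/3}$. Divide the names into two
pools $I_+$ and $I_-$ of size $2n$. Each name in $I_\pm$ has intensity
$\nu_\pm(t)/n$ on $(t_0,b]$ and zero before. Let $\theta$ be the first
time at which one of the pools has suffered $n$ defaults, or $\theta=b$
if this has not happened by time $b$.

We define a sign process $S$ on $[t_0,\theta]$. Choose $S_{t_0}$ as a
function of $B_{t_0}$ in such a way that $E[x_{S_{t_0}}(t_0)]=1$. At
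time $t\in(t_0,\theta]$, call \emph{active} the first $n$ names of the
pool $I_{S_{t-}}$ that have not defaulted before $t$. The sign changes
exactly when an active name defaults. Put
\[
w^i_t=\frac{x_{-S_{t-}}(t)}{x_{S_{t-}}(t)}-1\quad\text{if $i$ is active
at $t$},\qquad w^i_t=0\quad\text{otherwise}.
\]
The active names have total intensity $\nu_{S_{t-}}(t)$, so $\|w_t\|_t=1$
on $(t_0,\theta]$. Thus $w$ defines a jump kernel $Q$, which is positive
if $\alpha_->0$.

For $t\ge t_0$ let $\bar X_t=x_{S_{t\wedge\theta}}(t\wedge\theta)$. By
\eqref{eq:ode}, $d\bar X_t=\bar X_{t-}w_t\,dM_t$, and therefore
$\bar X_t=\bar X_{t_0}Q_t$. The variable $\bar X_b$ has mean one and
lies in $[\alpha_-,\alpha_+]$. The increment $B_b-B_{t_0}$ is
independent of everything used so far. Use it to round $\bar X_b$ at
random to a variable $X\in\{\alpha_-,\alpha_+\}$ with conditional mean
$\bar X_b$. Then $EX=1$, so $X$ has law $\pi$.

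\emph{Step 3: the error.} Taking expectations in \eqref{eq:quad} at time
$t_0$ gives $E\bar X_{t_0}^2=e^{t_0}$. By Lemma \ref{lem:lin}(i),
\begin{equation}\label{eq:err1}
E(\bar X_b-Q_b)^2=E[(\bar X_{t_0}-1)^2Q_b^2]
\le(e^{t_0}-1)e^{b-t_0}\le ae^ae^{-n/3}.
\end{equation}
By \eqref{eq:quad} at time $\theta$, the conditional variance of the
rounding is
\[
(\alpha_+-\bar X_b)(\bar X_b-\alpha_-)=(e^{b-\theta}-1)\bar X_b^2 .
\]
Hence $E(X-\bar X_b)^2\le e^aE[\bar X_b^21_{\{\theta<b\}}]$.

Fix a pool $I$, let $N_t$ count its defaults, and put
$U_t=\bar X_t^2\exp(N_{t\wedge\theta})$. This process is bounded, and on
$(t_0,\theta]$ its drift is
\[
U_t\Big(\|w_t\|_t^2+(e-1)\sum_{i\in I}(1+w^i_t)^2\lambda^i_t\Big).
\]
Since $(x_\mp/x_\pm)^2\nu_\pm=\nu_\mp$, each of the $2n$ terms of the
sum is at most $\max(\nu_+,\nu_-)/n$. By \eqref{eq:rate} the drift is at
most $(5+2/t)U_t$. Consequently
\[
EU_b\le e^{t_0}e^{5(b-t_0)}(b/t_0)^2\le e^{5a+2n/3}.
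\]
On $\{\theta<b\}$ we have $N_\theta=n$ for one of the two pools.
Therefore $E(X-\bar X_b)^2\le2e^{6a}e^{-n/3}$. Together with
\eqref{eq:err1}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:three}
Lemma \ref{lem:two} remains true for laws with three nonzero atoms, with
$12n$ names and the bound $6e^{4a}e^{-n/6}$.
\end{lemma}

\begin{proof}
The laws on the three given points form a triangle with $\pi$ in its
interior. Let $m_1,m_2$ denote the first two moments. Since the points
are nonzero, $F=m_1^2/m_2$ is continuous on the closed triangle. For a
unit direction $v$ in its plane, let $\pi_v$ be the point where the ray
from $\pi$ in direction $v$ meets the boundary. The function
$v\mapsto F(\pi_v)-F(\pi_{-v})$ is continuous and odd on a circle, so it
has a zero. We obtain
\[
\pi=p\pi'+(1-p)\pi'',\qquad 0<p<1,\qquad F(\pi')=F(\pi'')=:f,
\]
where $\pi'\ne\pi''$ have at most two atoms each.

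Let $m',m''$ be their means. Since $pm'+(1-p)m''=1$, we have $f>0$, so
both means are nonzero. They are distinct, because otherwise $\pi'$ and
$\pi''$ would share two moments, and these determine a law on three
given points. Also $f<1$, because otherwise $\pi'$ and $\pi''$ would be
point masses and $\pi$ would have only two atoms.

Let $X_1$ equal $m'$ with probability $p$ and $m''$ otherwise. Given
$X_1$, let $X_2$ be such that $X_1X_2$ has conditional law $\pi'$ or
$\pi''$ accordingly. Both conditional laws of $X_2$ have two nonzero
atoms, mean one and the \emph{same} second moment $e^{b_2}=1/f$. The
product $X_1X_2$ has law $\pi$. Writing $EX_1^2=e^{b_1}$, we get
$b_1+b_2=b$.

Apply Lemma \ref{lem:two} on $[0,b_1]$ to the law of $X_1$. On $[b_1,b]$
apply it to each of the two conditional laws of $X_2$, using $4n$ new
names for each and the Brownian increments after $b_1$. Each name has
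zero intensity in the stage to which it does not belong. The two
constructions on $[b_1,b]$ are independent of $\G_{b_1}$. After $b_1$,
use the coefficients $w$ of the construction selected by $X_1$.

The resulting kernel has terminal value $Q^{(1)}Q^{(2)}$, the product of
the values from the two stages. Conditioning on $\G_{b_1}$ gives
\begin{align*}
\|Q^{(1)}Q^{(2)}-X_1X_2\|_2
&\le\|(Q^{(1)}-X_1)Q^{(2)}\|_2+\|X_1(Q^{(2)}-X_2)\|_2\\
&\le(e^{b_2/2}+e^{b_1/2})\,3e^{3a}e^{-n/6}\le6e^{4a}e^{-n/6}.
\end{align*}
If the atoms of $\pi$ are positive, so are all the atoms used.
\end{proof}

\begin{theorem}\label{thm:embed}
Let $(X,\eta)$ be a pair of real random variables with $EX=1$ and
$EX^2\le e^a$. For every $k\ge1$ there are a Cox model with $k$ names, a
jump kernel $Q$, and a $\G_T$-measurable pair $(X',\eta')$ with the law
of $(X,\eta)$, such that
\[
\|Q_T-X'\|_2\le\eps_k .
\]
If $X\ge0$, the kernel can be taken positive.
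\end{theorem}

\begin{proof}
If $k<12$, take $Q=1$ and let $(X',\eta')$ be a function of $B_T$.
Otherwise put $n=\lfloor k/12\rfloor$. Names that are not used below get
intensity zero on $[0,T]$.

Let $\tilde X=(1-\delta)E[X\mid\mathcal A]+\delta$, where $\mathcal A$
is a finite $\sigma$-field and $\delta>0$ is small. We can choose them
so that $\|X-\tilde X\|_2\le e^{-k}$ and $\tilde X$ never vanishes. Then
$E\tilde X=1$ and $E\tilde X^2=e^b$ with $0\le b<a$. If $X\ge0$, then
$\tilde X>0$.

The laws on the finite range of $\tilde X$ with mean $1$ and second
moment $e^b$ form a polytope. It is defined by nonnegativity and three
linear equations, so each vertex has at most three atoms. Write the law
of $\tilde X$ as a mixture $\sum_jp_j\pi_j$ of vertices.

Put $h=(a-b)/2$. Use $B_h$ to draw an index $J$ with probabilities
$p_j$. On $[h,a-h]$ run the construction of Lemma \ref{lem:two} or
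\ref{lem:three} for $\pi_J$; if $b=0$ there is nothing to run. On the
rest of $[0,a]$ let $w$ and the intensities vanish. The intensities
depend only on time and on $B_h$, so this is a Cox model. Conditioning
on $J$, we obtain a $\G_{a-h}$-measurable copy $\tilde X'$ of $\tilde X$
with
\[
\|Q_T-\tilde X'\|_2\le6e^{4a}e^{-n/6}.
\]
Finally, use $B_a-B_{a-h}$ to draw $(X',\eta')$ from the conditional law
of $(X,\eta)$ given $\tilde X=\tilde X'$. The total error is at most
$6e^{4a}e^{1/6}e^{-k/72}+e^{-k}\le\eps_k$.
\end{proof}

If the number of names is not restricted, the simplest default model
already suffices.

\begin{proposition}\label{prop:iid}
For every $\eps>0$, the conclusion of Theorem \ref{thm:embed} holds with
error at most $\eps$ in a model with finitely many i.i.d.\ exponential
default times that are independent of $B$.
\end{proposition}

\begin{proof}
Take the construction above with $\eps_k\le\eps/2$. Its coefficients
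$w^i$ are bounded nonanticipative functionals of $(B,H)$, and they
vanish after $a-h$. Fix $\delta>0$ and replace each name $i$ by a group
of $N\le\infty$ new names, with independent exponential default times of
rate $\delta$. At time $t$, watch the first
$\lfloor\gamma^i_t/\delta\rfloor$ survivors of group $i$, or all of them
if there are fewer. Let $\tilde H^i$ jump to one at the first default of
a watched name. Until then, give each watched name the coefficient
$w^i(B,\tilde H)$. All other coefficients are zero.

The watched names have total intensity at most $\gamma^i$. So we obtain
a jump kernel $Q^{\delta,N}$, which is positive if $Q$ is. If
$\tilde\lambda^i$ is the intensity of $\tilde H^i$, then
\begin{equation}\label{eq:product}
Q^{\delta,N}_T=\prod_{i=1}^k\Big(1+\int_0^Tw^i_t\,d\tilde H^i_t\Big)
\exp\Big(-\int_0^Tw^i_t\tilde\lambda^i_t\,dt\Big).
\end{equation}
These variables are bounded uniformly in $\delta$ and $N$. Almost
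surely, $Q_T^{\delta,N}=Q_T^{\delta,\infty}$ for large $N$, because
infinitely many names of each infinite group survive $T$.

For $N=\infty$, by lack of memory, the jump times of the $\tilde H^i$
are independent given $B$, with hazard rates
$\delta\lfloor\gamma^i/\delta\rfloor\in[\gamma^i-\delta,\gamma^i]$. Thus
the laws of $(B,\tilde H)$ and $(B,H)$ on $[0,T]$ differ by at most
$k\delta T$ in total variation. By \eqref{eq:product},
$Q_T^{\delta,\infty}$ converges in law to $Q_T$ as $\delta\to0$.

Uniformly bounded variables that converge in law can be coupled so as to
converge in $L^2$. Hence, for some $\delta$ and finite $N$, there is a
coupling of $Q^{\delta,N}_T$ with $(X,\eta)$ whose error is at most
$\eps$. It is realized with the independent increment $B_a-B_{a-h}$.
\end{proof}

\subsection{Comparison for a prescribed law}\label{sec:comparison}

Let $\mu$ be a law on $\R$ with mean $m$ and finite variance $\sigma^2$.
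Let $\ell_k(\mu)$ be the infimum of $Y_0-\bar Y_0$ over all models with
$k$ names, all generators satisfying (a) and (b) with $L=0$, and all
data such that $\hat g=0$ and $\eta$ has law $\mu$. Condition (c) is not
imposed.

\begin{theorem}\label{thm:main}
{\rm(i)} For every such law $\mu$ and every $k\ge1$,
\[
m-\rho\sigma\ \le\ \ell_k(\mu)\ \le\ m-\rho\sigma+\eps_k\sigma .
\]
Moreover, $m-\rho\sigma$ is also the infimum over models with finitely
many i.i.d.\ exponential default times independent of $B$.

{\rm(ii)} Let $\mu$ be the Bernoulli law with mean
$\frac12(1+\sqrt{1-e^{-a}})$. There is $c>0$, depending only on $a$,
such that for every $k\ge1$,
\[
\ell_k(\mu)\ \ge\ m-\rho\sigma+c\,e^{-14k}.
\]
This lower bound also holds for models with contagion.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lin}, $\ell_k(\mu)$ is the infimum of $E[Q_T\eta]$
over models, kernels and variables $\eta$ of law $\mu$. We may assume
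$\sigma>0$. Put
\[
X=1-\rho\,\frac{\eta-m}{\sigma},\qquad\text{so that}\qquad
EX=1,\quad EX^2=e^a,\quad E[X\eta]=m-\rho\sigma .
\]

(i) Every kernel has $EQ_T=1$ and $\operatorname{Var}Q_T\le\rho^2$,
which gives the first inequality. Apply Theorem \ref{thm:embed} to
$(X,\eta)$. Then
\begin{equation}\label{eq:transfer}
E[Q_T\eta']-E[X\eta]=E[(Q_T-X')(\eta'-m)]\le\eps_k\sigma .
\end{equation}
Proposition \ref{prop:iid} gives the last assertion in the same way.

(ii) Normalize $C=1$ and $T=a$, and let $Q$ be any kernel. The idea is
that a nearly optimal kernel must stay close to $1\pm\sqrt t$ for small
$t$, which forces it to jump across $1$ on many time scales. Put
$\delta=4\|Q_a-X\|_2$. Since $EQ_a^2\le e^a=EX^2$,
\begin{equation}\label{eq:gap}
E[Q_a\eta]-(m-\rho\sigma)=\frac\sigma\rho\big(e^a-E[Q_aX]\big)
\ge\frac{\sigma\delta^2}{32\rho}.
\end{equation}

For the present law, the values of $X$ are $e^a\pm\sqrt{e^{2a}-e^a}$.
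These are the roots of $e^{-a}x^2-2x+1$. The process
\[
\Psi_t=e^{-t}Q_t^2-2Q_t+1
\]
is a supermartingale with $\Psi_0=0$, and
$\Psi_a=e^{-a}(Q_a-X)(Q_a+X-2e^a)$. The Cauchy--Schwarz inequality gives
$E|\Psi_a|\le\delta$. As $\Psi^-$ is a submartingale, every stopping
time $\theta\le a$ satisfies
$E|\Psi_\theta|\le2E\Psi_\theta^-\le2\delta$. In particular, for
$t\le a$ and $x>0$,
\begin{equation}\label{eq:max}
E|\Psi_t|\le2\delta,\qquad
P\Big(\sup_{s\le a}|\Psi_s|\ge x\Big)\le\frac{2\delta}x .
\end{equation}

Let $t_j=4^{-j}\min(a,10^{-5})$ and $J=5k$. We claim that
$\delta>t_J/200$. Suppose not. We have
\[
(Q_t-1)^2=\Psi_t+(1-e^{-t})Q_t^2,\qquad
E|Q_t^2-1|\le\sqrt{(e^t-1)(e^t+3)} .
\]
For $t_J\le t\le t_0$ it follows that
\[
E|(Q_t-1)^2-t|\le2\delta+t\sqrt{(e^t-1)(e^t+3)}+\frac{t^2}2
\le\frac t{50}.
\]
Let $S_t=1$ if $Q_t\ge1$ and $S_t=-1$ otherwise. Since
$\big||x|-\sqrt t\big|\le|x^2-t|/\sqrt t$, we get
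\[
E|Q_t-1-\sqrt t\,S_t|\le\sqrt t/50 .
\]
Take $t=t_{j-1}$ and $s=t_j$, where $1\le j\le J$. By the martingale
property,
\[
E[S_s(Q_t-1)]=E|Q_s-1|\le\sqrt{e^s-1}\le0.505\sqrt t .
\]
Thus $E[S_sS_t]\le0.525$, and so $P(S_s\ne S_t)\ge0.23$.

By \eqref{eq:max}, the event $\{\sup|\Psi|<t_J/2\}$ has probability at
least $0.98$. On this event $Q_u\ne1$ for all $u\in[t_J,t_0]$, because
$Q_u=1$ would give $|\Psi_u|=1-e^{-u}\ge t_J/2$. On it, therefore,
$S_s\ne S_t$ forces a jump of $Q$, and hence a default, in $(s,t]$. So
each of the $5k$ disjoint intervals $(t_j,t_{j-1}]$ contains a default
with probability at least $0.21$. The expected number of defaults then
exceeds $k$, which is impossible.

This proves the claim. Since $4^{-10k}\ge e^{-14k}$, the result follows
from \eqref{eq:gap}. The argument did not use the
$\mathbb F$-predictability of the intensities.
\end{proof}

We can now say exactly which assumption on the law of $\xi-\bar\xi$ can
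replace condition (c).

\begin{corollary}\label{cor:iff}
Let $\mu$ be a law on $[0,\infty)$ with finite variance. Consider all
models, with any finite number of names, all generators satisfying
{\rm(a)} and {\rm(b)} with $L=0$, and all data with $\hat g=0$ and
$\eta$ of law $\mu$.

{\rm(i)} The inequality $Y_0\ge\bar Y_0$ always holds if and only if
\[
(E\eta)^2\ge(1-e^{-a})E\eta^2 .
\]

{\rm(ii)} The inequality $Y\ge\bar Y$ always holds on the whole of
$[0,T]$ if and only if the support of $\mu$ is bounded and its endpoints
$l\le u$ satisfy
\[
(u-l)\,e^{a/2}\le u+l .
\]
\end{corollary}

\begin{proof}
The condition in (i) is $m\ge\rho\sigma$, so (i) follows from Theorem
\ref{thm:main}.

For (ii), a kernel restarted at time $t$ satisfies $E[Q_T|\G_t]=1$ and
$E[\,|Q_T|\,|\G_t]\le e^{a/2}$. If $l\le\eta\le u$, Lemma \ref{lem:lin}
therefore gives
\[
Y_t-\bar Y_t\ge\frac{u+l}2-\frac{u-l}2\,e^{a/2}.
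\]

Suppose that the condition fails. Choose $l'<u'$ in the support of $\mu$
with $(u'-l')e^{a/2}>u'+l'$. Let $X$ take the values $\pm e^{a/2}$ and
have mean one. The variable
$\frac12(u'+l')-\frac12(u'-l')e^{-a/2}X$ takes the values $l',u'$, and
its mean $m'$ and standard deviation $\sigma'$ satisfy
\[
m'-\rho\sigma'=\frac{u'+l'}2-\frac{u'-l'}2\,e^{a/2}<0 .
\]
Replace its two atoms by the normalized restrictions of $\mu$ to small
neighbourhoods of $l'$ and $u'$, keeping the weights. This gives a law
$\mu'$ with $p\mu'\le\mu$ for some $p\in(0,1)$. The strict inequality
persists for $\mu'$, also when the horizon is shortened to $T-h$ for a
small $h>0$.

By the proof of Theorem \ref{thm:main}(i), there is a Cox model on
$[h,T]$, independent of $B_h$, with a linear generator that gives a
negative value at time $h$ to a claim of law $\mu'$. Let the intensities
vanish before $h$. Choose an event $\Omega'\in\sigma(B_h)$ of
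probability $p$. On $\Omega'$ let $\xi$ be this claim. Off $\Omega'$ let
$\xi$ be a function of $B_h$ with conditional law $(\mu-p\mu')/(1-p)$.
Take $\bar\xi=0$. Then $\eta$ has law $\mu$, and $Y_h<0=\bar Y_h$ on
$\Omega'$.
\end{proof}

We turn to the strict comparison theorem. For a square integrable
variable $\eta$ of law $\mu$, put
\[
s(\mu)=\sup_{x\in\R}\Big\{x-e^{a/2}\|(x-\eta)^+\|_2\Big\}.
\]
If $\mu$ is carried by $[0,\infty)$, let $\ell_k^+(\mu)$ be the infimum
of $Y_0-\bar Y_0$ over all models with $k$ names, all generators
satisfying (a)--(c), and all data with $\hat g\ge0$ and $\eta$ of law
$\mu$. These are the hypotheses of \cite[Theorem 3.2]{PX}. The constant
$L$ is now arbitrary.

\begin{theorem}\label{thm:strict}
For every law $\mu$ on $[0,\infty)$ with finite variance $\sigma^2$ and
every $k\ge1$,
\[
s(\mu)\ \le\ e^{LT}\ell_k^+(\mu)\ \le\ s(\mu)+\eps_k\sigma .
\]
In particular, $\inf_k\ell_k^+(\mu)=e^{-LT}s(\mu)$. This number is
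positive if and only if $\mu(\{0\})<e^{-a}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dual} in the Appendix, $s(\mu)$ is the minimum of
$E[X\eta]$ over $X\ge0$ with $EX=1$ and $EX^2\le e^a$. Formula
\eqref{eq:rep} with $Q\ge0$ gives
\[
Y_0-\bar Y_0\ge e^{-LT}E[Q_T\eta]\ge e^{-LT}s(\mu).
\]
For the upper bound, apply Theorem \ref{thm:embed} to a minimizer $X$.
It yields a positive kernel satisfying \eqref{eq:transfer}. Then use
Lemma \ref{lem:lin}(iii) with $r=-L$ and $\hat g=0$.

The expression in the definition of $s(\mu)$ equals $x$ for $x\le0$. For
$x>0$ it equals $x(1-e^{a/2}\|(1-\eta/x)^+\|_2)$, and the norm decreases
to $\mu(\{0\})^{1/2}$ as $x\downarrow0$. This proves the last assertion.
\end{proof}

\begin{remark}
Let $L=0$ and let $\eta$ be the indicator of an event of probability
$p$. Without (c), the best bound is $p-\rho\sqrt{p(1-p)}$. With (c), it
is the positive part of this number, because the variable $X$ in the
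proof of Theorem \ref{thm:main} is nonnegative when $p\ge1-e^{-a}$. For
$p\le1-e^{-a}$, strict comparison thus admits no lower bound that is
uniform in the model. In a model without defaults, on the other hand,
$EQ_T^{-1}\le e^a$, and the Cauchy--Schwarz inequality gives
$Y_0-\bar Y_0\ge p^2e^{-a}$ for every $p$.
\end{remark}

\subsection{Bounded data and a fixed number of names}

Put $D_0=0$ and, for $n\ge1$, let $D_n$ solve $D_n'=1+D_n+D_{n-1}$ with
$D_n(0)=0$. Explicitly,
\[
D_n(s)=e^s\sum_{\substack{0\le j<n\\ n-j\ \mathrm{odd}}}\frac{s^j}{j!}
\;-\;1_{\{n\ \mathrm{odd}\}} .
\]
Thus $D_1(s)=e^s-1$ and $D_2(s)=se^s$. Induction in the differential
equation shows that $D_n(s)$ increases with $n$ for $s\ge0$. Its limit
is $(e^{2s}-1)/2$.

\begin{theorem}\label{thm:bounded}
In a model with $k$ names, with or without contagion, let $g$ satisfy
{\rm(a)} and {\rm(b)}. If $0\le\eta\le\kappa_0$ and
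$0\le\hat g\le\kappa_1$ for constants $\kappa_0,\kappa_1$, then
\[
Y_0-\bar Y_0\ \ge\ -\kappa_0e^{LT}D_k(C^2T/4)
-\kappa_1\int_0^Te^{Lt}D_k(C^2t/4)\,dt .
\]
For $k=1$, equality is attained in a model with constant intensity. For
every $k$, it is attained in a model with contagion.
\end{theorem}

\begin{proof}
Put $V_n=1+2D_n$, so that $V_n(0)=1$, $V_0=1$ and $V_n'=V_n+V_{n-1}$ for
$n\ge1$. We show that every kernel satisfies
\begin{equation}\label{eq:L1}
E|Q_t|\le V_k(C^2t/4).
\end{equation}
Since $EQ_t=1$, this gives $EQ_t^-\le D_k(C^2t/4)$, and the inequality
then follows from \eqref{eq:rep}.

Fix $t$. Let $n_s$ be the number of names alive at time $s$, and put
\[
W_s=|Q_s|\,V_{n_s}\big(C^2(t-s)/4\big),\qquad s\le t .
\]
Write $h_i=(1+w^i_s)\lambda^i_s$. We have
\[
d|Q_s|=|Q_{s-}|\Big(\beta_s\,dB_s-\sum_iw^i_s\lambda^i_s\,ds
+\sum_i(|1+w^i_s|-1)\,dH^i_s\Big).
\]
So the drift of $W$ is zero when $n_s=0$, and when $n_s=n\ge1$ it is
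\[
|Q_s|\Big(-\frac{C^2}4(V_n+V_{n-1})
+\sum_i\big(|h_i|V_{n-1}-h_iV_n\big)\Big).
\]
Terms with $h_i\ge0$ are nonpositive, since $V_{n-1}\le V_n$. If
$h_i<0$, the inequality $-(1+w)\le w^2/4$ gives
$|h_i|\le\lambda^i_s|w^i_s|^2/4$. These terms therefore add up to at
most $(C^2/4)(V_n+V_{n-1})$. Hence $W$ is a nonnegative local
supermartingale, which proves \eqref{eq:L1}.

For equality, let $\tau_1<\dots<\tau_k$ be the first jump times of a
Poisson process of rate $C^2/4$ independent of $B$. For $k=1$ this is
the model of Subsection \ref{sec:example}. Put $N_t=\sum_iH^i_t$, and
take $\beta=0$, $w^i=-2$ and $r=L$. At most one intensity is nonzero at
any time, so $\|w_t\|_t\le C$. The process $W$ is bounded and has zero
drift, and $Q_t$ has the sign of $(-1)^{N_t}$. Apply Lemma
\ref{lem:lin}(iii) with
\[
\eta=\kappa_01_{\{N_T\ \mathrm{odd}\}},\qquad
\hat g_t=\kappa_11_{\{N_{t-}\ \mathrm{odd}\}} .
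\]
The BSDE has a bounded solution of the form $f(t,N_t)$, given by a
triangular system of linear differential equations, and this solution
attains the bound.
\end{proof}

\begin{remark}
For $k\ge2$ we do not determine the best constant under (A). The
coefficient $D_k(a/4)$ of the terminal term is within $\eps_k$ of the
best one. Indeed, Theorem \ref{thm:embed} applied to $X=\pm e^{a/2}$
gives a kernel in a Cox model with
$EQ_T^-\ge\frac12(e^{a/2}-1)-\eps_k\ge D_k(a/4)-\eps_k$.
\end{remark}

\section{Applications to upper prices and zero-sum games}\label{sec:app}

The comparison theorem is used in \cite{PX} for the upper price of a
claim under model uncertainty and for a zero-sum game. We consider these
in turn.

In a given model, define the upper price of $\xi\in L^2(\G_T)$ by
\[
\hat Y_0(\xi)=\sup\{E[Q_T\xi]:Q\text{ is a positive kernel}\}.
\]
The constraint in \eqref{eq:kernel} bounds the instantaneous Sharpe
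ratio by $C$, so this is a dynamic good-deal bound in the sense of
Bj\"ork and Slinko \cite{BS}. The one-period bound of Cochrane and
Sa\'a-Requejo \cite{CS} restricts only the second moment of the terminal
density; see \cite{KS} for the relation between local and global
restrictions. With no hedging assets and second moment at most $e^a$,
Lemma \ref{lem:dual} shows that the one-period bound is
\[
\Pi(\xi)=\inf_{x\in\R}\Big\{x+e^{a/2}\|(\xi-x)^+\|_2\Big\}.
\]
If only the law of the claim is known, the dynamic restriction gives
nothing better.

\begin{corollary}
In every model, $\hat Y_0(\xi)\le\Pi(\xi)$. For every law with finite
variance $\sigma^2$ and every $k\ge1$, there are a Cox model with $k$
names and a claim $\xi$ of that law such that
$\hat Y_0(\xi)\ge\Pi(\xi)-\eps_k\sigma$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:dual} to $\eta=-\xi$. This gives the first
assertion. For the second, apply Theorem \ref{thm:embed} and
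\eqref{eq:transfer} to the minimizer.
\end{proof}

Now consider a game with predictable controls $u,v$ taking values in
compact metric spaces. Let $G(t,z,\zeta,u,v)$ be a measurable
Hamiltonian, predictable in $(\omega,t)$ and bounded at $(z,\zeta)=0$.
Assume that it satisfies (b) with $L=0$ for each $(u,v)$, but not
necessarily (c). The cost $J(u,v)$ is the initial value of the BSDE with
generator $G(t,z,\zeta,u_t,v_t)$ and a fixed terminal value in $L^2$.
The first player minimizes it and the second maximizes it.

Assume that $G$ has a saddle point $(u^*,v^*)(t,z,\zeta)$ with the same
measurability, and let $G^*$ be its value. Then $G^*$ satisfies (a) and
(b). Let $(Y^*,Z^*,\zeta^*)$ solve the BSDE with generator $G^*$, and
let $\tilde u,\tilde v$ be the controls obtained by evaluating $u^*,v^*$
along this solution. In the setting of \cite[Theorem 4.2]{PX}, where (c)
holds, they form a saddle point of $J$.

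\begin{corollary}
In a model with $k$ names, suppose that
\[
|G(t,Z^*_t,\zeta^*_t,u,v)-G^*(t,Z^*_t,\zeta^*_t)|\le\kappa
\]
for all $t,u,v$. Put $\Delta=\kappa\int_0^TD_k(C^2t/4)\,dt$. Then, for
all controls $u$ and $v$,
\[
J(\tilde u,v)-\Delta\le J(\tilde u,\tilde v)\le J(u,\tilde v)+\Delta .
\]
For $k=1$, the constant $\Delta$ cannot be reduced.
\end{corollary}

\begin{proof}
By uniqueness, $J(\tilde u,\tilde v)=Y_0^*$. Apply Theorem
\ref{thm:bounded} with $g=G(t,z,\zeta,u_t,\tilde v_t)$,
$\bar g_t=G^*(t,Z^*_t,\zeta^*_t)$ and $\eta=0$. The saddle property of
$G$ gives $0\le\hat g\le\kappa$, and the second inequality follows. The
first follows in the same way after changing the signs of the solutions.

For sharpness, use the model of Subsection \ref{sec:example}, terminal
value $0$ and $G=\kappa u-2\lambda_t\zeta$ with $u\in[0,1]$. Then
$\tilde u=0$ and $Y^*=0$. The control $u_t=H_{t-}$ has cost $-\Delta$,
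by the equality case of Theorem \ref{thm:bounded}.
\end{proof}

\appendix
\section*{Appendix: Some basic results}
\refstepcounter{section}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
(i) The martingales $M^i$ have no common jumps, so
$d\langle Q\rangle_t\le C^2Q_{t-}^2dt$. Hence $e^{-C^2t}Q_t^2$ is a
nonnegative local supermartingale, and so a supermartingale. By
localization and Doob's inequality, $\sup_{t\le T}|Q_t|\in L^2$.

(ii) Let hats on $Y,Z,\zeta$ denote the differences of the two
solutions. Let $r_t$ be the difference quotient of
$g(t,\cdot,Z_t,\zeta_t)$ between $Y_{t-}$ and $\bar Y_{t-}$, or zero if
these coincide. Fix $(\omega,t)$ and put
$\varphi=g(t,\bar Y_{t-},\cdot,\cdot)$. Let $K_t$ be the compact convex
set of pairs $(\beta,w)$ such that $|\beta|^2+\|w\|_t^2\le C^2$ and
$w^i=0$ whenever $\lambda^i_t=0$. If (c) holds, require also $w^i\ge-1$.

By (b), and by (c) when it is assumed, every gradient of a mollification
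of $\varphi$ has the form $(\beta,(\lambda_t^iw^i)_i)$ with
$(\beta,w)\in K_t$. The mean value theorem and compactness give
$(\beta,w)\in K_t$ such that
\[
\varphi(Z_t,\zeta_t)-\varphi(\bar Z_t,\bar\zeta_t)
=\beta\cdot\hat Z_t+\sum_iw^i\lambda^i_t\hat\zeta^i_t .
\]
Choose the unique such pair of least Euclidean norm. This choice is
predictable and defines a kernel $Q$, which is nonnegative under (c).

By the product rule, $R_tQ_t\hat Y_t+\int_0^tR_sQ_s\hat g_s\,ds$ is a
local martingale. Its supremum is integrable, by (i) and the
Cauchy--Schwarz inequality. This proves \eqref{eq:rep}, and the same
argument applies from any starting time.

(iii) Here $\bar Y=0$ and the equation is already linear, so the last
computation applies with the given coefficients. The conditions on $g$
follow from the constraint on $(\beta,w)$.
\end{proof}

The following duality is well known in robust optimization (see, for
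example, \cite{DN}). We include a proof because we use a minimizer.

\begin{lemma}\label{lem:dual}
If $\eta\in L^2$ has law $\mu$, then
\[
s(\mu)=\min\{E[X\eta]:X\ge0,\ EX=1,\ EX^2\le e^a\}.
\]
\end{lemma}

\begin{proof}
For every admissible $X$ and every $x$,
\[
E[X\eta]\ge x-E[X(x-\eta)^+]\ge x-e^{a/2}\|(x-\eta)^+\|_2 .
\]
It remains to find $X$ and $x$ for which equality holds. Let
$x_0\ge-\infty$ be the essential infimum of $\eta$. If
$P(\eta=x_0)\ge e^{-a}$, take $x=x_0$ and
$X=1_{\{\eta=x_0\}}/P(\eta=x_0)$.

Otherwise consider the continuous function
$(E(x-\eta)^+)^2/\|(x-\eta)^+\|_2^2$ on $(x_0,\infty)$. It is at most
$P(\eta<x)$, so it takes a value below $e^{-a}$, and it tends to $1$ at
infinity. Choose $x$ where it equals $e^{-a}$, and take
$X=(x-\eta)^+/E(x-\eta)^+$.
\end{proof}

\end{document}
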